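# Approximability of the Unsplittable Flow Problem on Trees with Minor-Free Zone Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Unsplittable Flow Problem (UFP) is APX-hard on trees. It has a quasi-polynomial time approximation scheme on trees with poly-logarithmically many leaves and quasi-polynomially bounded numbers. We show that the number of leaves may be arbitrary, provided that the *zone graph*, which records how the tree and the demands join the segments of the tree, has no large clique minor. We give a deterministic quasi-polynomial time approximation scheme when this graph excludes a clique minor of poly-logarithmic size and the resource requirements lie in a quasi-polynomial range. If the tree together with its demand edges excludes such a minor, for instance if it is planar, then no bound on the numbers is needed.

Already for $K_4$-minor-free zone graphs, the problem has no polynomial time approximation scheme under the Exponential Time Hypothesis, and it is APX-hard when the requirements are unrestricted. Our main tool is a Baker-type decomposition of minor-free graphs that achieves poly-logarithmic treewidth without deleting any edge of a prescribed spanning tree.

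## 1 Introduction

An instance of UFP on a tree consists of a tree $T=(V,E)$ with positive integer capacities $c_e$, and a list of demands. Demand $i$ has distinct endpoints $s_i,t_i$, a positive integer resource requirement $\rho_i$, and a profit $w_i\ge 0$. It uses the $s_i$–$t_i$ path $P_i$. A set $S$ of demands is feasible if, on each edge $e$, the requirements of the members using $e$ total at most $c_e$. We seek a feasible set of maximum profit $w(S)$. Let $n$ be the larger of $|V|$ and the number of demands, and let $L=\rho_{\max}/\rho_{\min}$.

Arackaparambil, Chakrabarti and Huang [ACH09] located the onset of APX-hardness in terms of the number of leaves. Their quasi-polynomial time approximation scheme (QPTAS) divides the tree into *segments*, the maximal paths whose inner vertices have degree two. It then sorts the demands into *zones*, according to the segments that contain their endpoints. The table places their results among related work.

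| Instances | Approximability result | Hardness of approximation |
|---|---|---|
| Trees | $O(\log^2 n)$ [CEK09] | APX-hard [GVY97] |
| Trees with $n^{\gamma}$ leaves | As above | APX-hard [SV07, ACH09] |
| $\mathrm{polylog}(n)$ leaves, quasi-polynomial numbers | QPTAS [ACH09] | NP-hard |
| Stars whose demand graph excludes a fixed minor | PTAS [AF17] | NP-hard |
| Lines | QPTAS [BCES06, BGK⁺15], PTAS [GMW22] | NP-hard |

Table 1: Selected earlier results for UFP on trees

The number of leaves bounds the number of zones, but ignores how the nonempty zones are arranged. We ask whether a simple arrangement is enough for an approximation scheme.

The *supply-demand graph* is $T$ with an additional edge $s_it_i$ for each demand. The *zone graph* is obtained from it by contracting the inner vertices of each segment to one vertex. We prove the following.

**Theorem 1.** *For every fixed $\varepsilon>0$, UFP on trees with a $K_h$-minor-free zone graph has a deterministic $(1-\varepsilon)$-approximation algorithm with running time $n^{O(h^2\log^5 n\,\log(nL))}$ times a polynomial in the input length. This is a QPTAS when $h$ and $\log L$ are at most $\mathrm{polylog}(n)$.*

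**Theorem 2.** *If the supply-demand graph is $K_h$-minor-free, the same holds with exponent $O(h^2\log^5 n)$, whatever the value of $L$.*

**Theorem 3.** *There is an $\varepsilon_0>0$ such that the following hold for UFP on trees with unit profits and $K_4$-minor-free zone graphs.*

1. *Under the Exponential Time Hypothesis (ETH), for every constant $c<1/2$ there is no $(1-\varepsilon_0)$-approximation in time $n^{O((\log n)^c)}$, even if all capacities and requirements are at most $n$.*
2. *For every constant $\gamma>0$, finding a $(1-\varepsilon_0)$-approximation is NP-hard, even if $L\le 2^{n^\gamma}$.*

A tree with $\ell$ leaves has a zone graph with fewer than $4\ell$ vertices, so Theorem 1 contains the QPTAS of [ACH09]. On a star, the supply-demand graph is the demand graph plus one vertex. Thus Theorem 2 covers the stars of Ahmadian and Friggstad [AF17], although their scheme is faster. It also covers every tree whose demands can be drawn without crossing each other or the tree, a class for which we know of no earlier approximation scheme.

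We do not use the no-bottleneck assumption. For $h=n^\gamma$ the problem is APX-hard again, as one sees by padding the unit-requirement instances of [GVY97] in the manner of [ACH09]. We leave open whether Theorem 2 can be improved to a PTAS for fixed $h$.

**Our Techniques:** The usual approach to minor-free graphs deletes a small fraction of the edges so that the rest has bounded treewidth [Bak94, DDO⁺04]. We cannot delete tree edges, since one of them may carry nearly all of the profit. On a star one avoids the difficulty by setting the center aside. On a general tree we use the following result.

**Theorem 4.** *Let $G$ be a loopless $K_h$-minor-free multigraph with a given spanning tree, at most $n$ vertices, and at most $n$ non-tree edges. Let $0<\delta<1$. In time $\mathrm{poly}(n,1/\delta)$ one can compute sets $F_1,\dots,F_\nu$ of non-tree edges such that each edge lies in at most $\delta\nu$ of them, together with a tree decomposition of each $G-F_a$ of width $O(h^2\delta^{-2}\log^4 n)$.*

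In contrast with Baker's decomposition, the width must grow with $n$, even for planar graphs (Proposition 11).

To prove Theorem 4, we remove a few vertices so that the tree breaks into light subtrees, and contract these subtrees. We then find a separator of the resulting minor. The subtrees in the separator are light, so we can afford to delete the non-tree edges that leave them.

The separator procedure adapts those of Alon, Seymour and Thomas [AST90] and Plotkin, Rao and Smith [PRS94]. Dvořák [Dvo22] studied separators that are cheap apart from a few vertices. Recursion on cheap separators appears in [AW13], and separators made of contracted clusters appear in [CLPP23].

Once the treewidth is small, a dynamic program exchanges simple load profiles across the decomposition. Here we build on the restricted profiles of [BCES06] and on the idea of creating slack by discarding demands [GMWZ17]. Our hardness gadgets encode choices by endpoints and by small changes in requirements, in the spirit of Wiese's W[1]-hardness proof for lines [Wie17].

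## 2 Preliminaries

We write $\lg$ for $\log_2$ and $\rho(S)$ for $\sum_{i\in S}\rho_i$. Fix $0<\varepsilon<1$ and put
$$\delta=\varepsilon/6,\qquad k=\lceil1/\delta\rceil,\qquad K=\lceil\ln(3n)/\delta\rceil,\qquad N=6n.$$
LINE-UFP denotes the algorithm of [GMW22]. For fixed $\delta$, it finds a $(1-\delta)$-approximation for UFP on a line in polynomial time.

**Definition 1 (Strands).** A *strand* is the path induced by the inner vertices of a segment, if it has any. A demand is *local* if both its endpoints lie in one strand, and *global* otherwise.

Let $Z$ be the zone graph with loops removed and parallel edges kept. The edges of $T$ outside the strands form a spanning tree of $Z$, and the non-tree edges are the global demands.

We prove Theorems 1 and 2 together. For Theorem 2 we declare that there are no strands, so that every demand is global and $Z$ is the supply-demand graph.

**Definition 2 (Restricted profiles).** Let $\mathcal V$ consist of the numbers
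$$\rho(J)+a\rho_i/N,$$
where $J$ is a set of at most $K$ demands, $i$ is a demand, and $a\in\{0,1,\dots,(n+1)N\}$. A function $\pi:E\to\mathcal V$ is a *$p$-restricted profile* if it is constant on each of at most $p$ edge-disjoint paths of $T$ and zero elsewhere.

We have $|\mathcal V|=n^{O(K)}$, so there are $n^{O(Kp)}$ such profiles.

**Definition 3 (Hierarchy).** The *items* are the global demands, the strands, and the edges of $T$ outside the strands. Each item is incident with one or two vertices of $Z$. For a set $X$ of items, $E(X)$ is the set of edges of $T$ that are items of $X$ or lie in strands of $X$. The boundary $\partial X$ is the set of vertices of $Z$ incident with both an item in $X$ and an item outside $X$.

A *hierarchy of width $\omega$* is a rooted full binary tree whose leaves are the items, such that $|\partial X|\le\omega+1$ for every node $X$. Here a node is identified with the set of items below it.

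A tree decomposition of $Z$ of width $\omega$ gives such a hierarchy. Attach each item to a bag containing its vertices, duplicate bags to make the tree binary, and remove empty subtrees and nodes with one child. Every boundary then lies in a bag. There are at most $3n$ items, so a hierarchy has at most $N$ nodes.

## 3 A Quasi-PTAS for Minor-Free Zone Graphs

We present the algorithm, prove Theorem 4, and then establish the running time and the approximation guarantee.

Let $\omega$ be the width bound in Theorem 4. Let $\tau=O(k\log(nL))$ be twice the bound on the number of ends in Lemma 8 below, or $\tau=0$ if there are no strands. Put $p=2(\omega+1)(\tau+2)$.

```
1  apply Theorem 4 to Z, obtaining F_1, ..., F_ν
2  for a = 1 to ν do
3      build a hierarchy of width ω for the instance without the demands F_a
4      foreach node X, children first, and each p-restricted profile π do
5          Sol[X, π] ← FILL(X, π)
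6      record Sol[root, 0]
7  return the most profitable recorded set
```
Algorithm 1: MINOR-FREE-UFP

```
1  if X is a single global demand i then
2      return {i} if π ≥ ρ_i on all of P_i, and ∅ otherwise
3  if X is a single edge or strand then
4      if π(e) > c_e for some e in E(X) then return FAIL
5      if X is an edge then return ∅
6      return LINE-UFP on the local demands of X with capacities ⌊c − π⌋
7  let X_1, X_2 be the children of X
8  return the most profitable Sol[X_1, π_1] ∪ Sol[X_2, π_2], over pairs
       (π_1, π_2) compatible with π for which neither entry is FAIL
       (return FAIL if there is no such pair)
```
Algorithm 2: FILL$(X,\pi)$

The pair $(\pi_1,\pi_2)$ is *compatible* with $\pi$ if
$$
\begin{aligned}
\pi(e)&\ge\pi_1(e)+\pi_2(e)&&\text{for }e\notin E(X),\\
\pi_1(e)&\ge\pi(e)+\pi_2(e)&&\text{for }e\in E(X_1),\\
\pi_2(e)&\ge\pi(e)+\pi_1(e)&&\text{for }e\in E(X_2).
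\end{aligned}\tag{1}
$$
Outside $E(X)$, the profile bounds the load of the global demands in $X$. On $E(X)$, it bounds the load of the global demands outside $X$.

Theorem 4 rests on two lemmas. In both, $\kappa$ is a positive integer.

**Lemma 5.** *Let $\Gamma$ be a $K_h$-minor-free multigraph with positive integer edge weights. Give each vertex $x$ a mass $\mu(x)$ that is at least the total weight of its incident edges. Suppose the total mass is at most $M$, where $M\ge2$, and put $\lambda=\lceil\kappa\lg M\rceil$. In polynomial time one can find a set $Y$ of at most $2h^2\lambda$ vertices and an edge set $F$ of weight at most $M/\kappa$, such that every component of $\Gamma-Y-F$ has mass at most $M/2$.*

*Proof.* We maintain $F$ and a family of disjoint *branch sets*, which are connected and pairwise adjacent in $\Gamma$. Their union is $Y$. Initially $F$ and the family are empty.

Suppose $\Gamma-Y-F$ has a component $C$ of mass greater than $M/2$. First remove from the family each branch set that has no neighbor in $C$ in $\Gamma-F$. After this, $C$ is still a component. Then take one of the following steps, measuring distances within $C$.

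*Case 1: $C$ has diameter at most $2\lambda$.* Choose $x\in C$. For each branch set, take a shortest path in $C$ from $x$ to a neighbor of that set. Together with $x$, these paths form a new branch set, adjacent to all the others.

*Case 2: two vertices of $C$ are at distance greater than $2\lambda$.* Their balls of radius $\lambda$ are disjoint, so one of the balls, say around $x$, has mass at most $M/2$. Let $D_j$ be the ball of radius $j$ around $x$.

For some $j<\lambda$, the edges of $C$ leaving $D_j$ weigh at most $\mu(D_j)/\kappa$. Otherwise $\mu(D_{j+1})>(1+1/\kappa)\mu(D_j)$ for all $j<\lambda$. Since $\mu(D_0)\ge1$, this would give $\mu(D_\lambda)>2^{\lambda/\kappa}\ge M$. Add the edges of $C$ leaving such a ball $D_j$ to $F$.

The vertices outside $C$ have total mass less than $M/2$. Hence, after either step, any component of mass greater than $M/2$ is a proper subset of $C$, and in Case 2 it avoids $D_j$. The process therefore ends within $|V(\Gamma)|$ steps. The balls cut off are disjoint, so $F$ weighs at most $M/\kappa$.

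The branch sets form a clique minor, so there are at most $h-1$ of them. Each has at most $1+2\lambda(h-1)$ vertices, which bounds $|Y|$. □

**Lemma 6.** *Let $G'$ be a loopless $K_h$-minor-free multigraph whose edges are divided into a forest and a set of* loose *edges. Suppose the loose edges have positive integer weights of total $W\ge1$. In polynomial time one can find a set $R$ of $O(h^2\kappa^2\lg(2W))$ vertices and a set $F$ of loose edges of weight at most $4W/\kappa$, such that each component of $G'-R-F$ contains loose weight at most $W/2$.*

*Proof.* Let the mass of a vertex be the weight of its incident loose edges. The total mass is $M=2W$. Take $\lambda$ as in Lemma 5 and put $r=2h^2\lambda\kappa$.

Root the trees of the forest. Repeatedly choose a deepest vertex whose remaining subtree has mass greater than $M/r$, add the vertex to $R$, and set that subtree aside. This happens fewer than $r$ times. Afterwards, every component of the forest minus $R$ has mass at most $M/r$.

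In $G'-R$, contract each of these components to one vertex, adding up masses and dropping loops. The result $\Gamma$ is a minor of $G'$, and all its edges are loose. Apply Lemma 5 to obtain $Y$ and $F_0$. Let $F$ consist of $F_0$ and all edges of $\Gamma$ incident with $Y$. Its weight is at most
$$M/\kappa+|Y|\,M/r\le 2M/\kappa=4W/\kappa.$$

Each component of $G'-R-F$ corresponds to a component of $\Gamma-Y-F_0$ or to a single vertex of $Y$. In either case its mass is at most $M/2=W$. Every loose edge inside it contributes twice to that mass. □

*Proof of Theorem 4.* First suppose the non-tree edges have positive integer weights of total $W\ge1$. Put $D=\lfloor\lg W\rfloor+1$ and $\kappa=\lceil12D/\delta\rceil$. Apply Lemma 6 with the non-tree edges as the loose edges, and recurse on each resulting component that still contains a loose edge.

There are at most $D$ levels, and the graphs on one level are disjoint. The set $F$ of all deleted edges therefore weighs at most $4DW/\kappa\le\delta W/3$.

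The recursion ends at trees, which have treewidth at most one. To decompose the graph at an earlier stage, join the decompositions of its components and add $R$ to every bag. In particular, the edges incident with $R$ need not be deleted. This gives a tree decomposition of $G-F$ of width
$$O(h^2\kappa^2D^2)=O(h^2\delta^{-2}D^4).$$

Now use multiplicative weights. Start with unit weights and run the above procedure $\nu=\lceil3\lg n/\delta\rceil$ times. After round $a$, double the weights of the edges in its output $F_a$. The total weight never exceeds
$$n(1+\delta/3)^\nu\le n\,2^{\delta\nu/2}=n^{O(1)},$$
so $D=O(\log n)$ throughout. An edge lying in $j$ of the sets ends with weight $2^j$. Hence $j\le\lg n+\delta\nu/2\le\delta\nu$. □

The algorithm need not know $h$. It can try $h=2,3,\dots$, moving to the next value whenever Lemma 5 produces $h$ branch sets.

**Theorem 7.** MINOR-FREE-UFP *runs within the time bounds of Theorems 1 and 2.*

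*Proof.* There are $\nu$ hierarchies, each with at most $N$ nodes. At a node we examine $n^{O(Kp)}$ triples of profiles, or make that many calls to LINE-UFP. For fixed $\varepsilon$ we have $K=O(\log n)$ and $\omega=O(h^2\log^4n)$. Thus $Kp=O(h^2(\tau+2)\log^5n)$. □

For the approximation guarantee, we lengthen the paths of global demands so that few endpoints remain on each strand.

**Lemma 8.** *Let $Q$ be a path in $T$. Let $S$ be a set of demands, each of whose paths meets $Q$ in a nonempty initial part of $Q$ and ends where that part ends. One can discard members of total profit at most $w(S)/k$ and lengthen the others along $Q$, so that no edge load increases and these ends occupy $O(k\log(nL))$ vertices.*

*Proof.* Scale so that $1\le\rho_i\le L$. Class $j$ consists of the demands with $2^j\le\rho_i<2^{j+1}$. Sort each class by non-increasing reach along $Q$, and discard the least profitable residue class of positions modulo $k$. Survivors among the first $k$ positions of a class keep their ends. There are at most $k(1+\lg L)$ of them. Call the other survivors *ordinary*.

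Suppose an edge $e$ of $Q$ was used by $a_j$ members of class $j$. These form a prefix of the class, so the discarded load on $e$ is at least
$$\Phi(e)=\sum_j\lfloor a_j/k\rfloor2^j.$$
The ordinary load on $e$ is at most $\sum_j\max(a_j-k,0)\,2^{j+1}\le2k\,\Phi(e)$.

Sort all ordinary demands by non-increasing reach. Let $\Lambda_a\in[1,nL]$ be the total requirement of the first $a$. Group the positions into blocks by the value of $\lfloor\log_{1+1/(2k)}\Lambda_a\rfloor$. There are $O(k\log(nL))$ blocks. Lengthen every ordinary demand to the end of the first member of its block.

If no ordinary demand used $e$, none does now. If exactly the first $a\ge1$ did, the only new users are the remaining members of the block containing position $a$. They add at most $\Lambda_a/(2k)\le\Phi(e)$. □

**Theorem 9.** MINOR-FREE-UFP *returns a feasible set with profit at least $(1-\varepsilon)w(\mathcal O)$, where $\mathcal O$ is an optimal solution.*

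*Proof.* For feasibility, trace a recorded set back through the table, obtaining a profile $\pi_X$ at each node. By the first line of (1) and induction from the leaves, $\pi_X(e)$ bounds the load of the selected global demands in $X$ whenever $e\notin E(X)$. By the other two lines and induction from the root, it bounds the load of the selected global demands outside $X$ whenever $e\in E(X)$. At the leaf containing $e$, it therefore bounds the entire global load. Lines 4–6 of FILL then enforce the capacity $c_e$.

For the profit, we modify $\mathcal O$ and exhibit compatible profiles for the result.

*Modifying the solution.* By averaging, some $F_a$ contains at most a $\delta$ fraction of $w(\mathcal O)$. Discard those demands and consider iteration $a$.

Next, take each strand and each of the two edges that attach it to the rest of $T$. Apply Lemma 8 to the remaining global demands that enter through this edge and end in the strand, with $Q$ consisting of the edge followed by the strand. A demand takes part at most twice, so we lose at most $2\delta w(\mathcal O)$. Each strand now contains at most $\tau$ endpoints of surviving global demands, which we call its *terminals*. From now on we use the lengthened paths.

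Finally, discard each remaining global demand independently with probability $\delta$. With probability at least $1/2$, this loses at most $2\delta w(\mathcal O)$. With probability at least $1-n(1-\delta)^K\ge2/3$, every edge carrying more than $K$ global demands loses one of its $K$ largest. Fix an outcome with both properties, and call the resulting solution $S$. Then $w(S)\ge(1-5\delta)w(\mathcal O)$.

Let $A_e$ be the set of global demands of $S$ using $e$. Let $y_e$ be the $(K+1)$st largest requirement in $A_e$, or $0$ if $|A_e|\le K$. The last step ensures that
$$\text{the load of }S\text{ on }e\text{ is at most }c_e-y_e.\tag{2}$$

*Defining the profiles.* At the leaf of a global demand $i\in S$, let the profile equal $\rho_i$ on its lengthened path and zero elsewhere. At every other leaf $X$, set $\pi_X=0$ outside $E(X)$. At the root, set $\pi_X=0$.

Define the remaining values by (1), always taking the least element of $\mathcal V$ that satisfies the inequality. Use the first line going up the hierarchy, and then the other two lines going down.

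Fix an edge $e$. Every value for $e$ is obtained from the requirements of a subset $A\subseteq A_e$ by some number $b\le N$ of additions, each followed by rounding up. We claim that the value is well defined and lies in
$$[\rho(A),\ \rho(A)+b\,y_e/N].$$
If $y_e=0$, all these sums belong to $\mathcal V$ and there is no error. Otherwise let $J$ consist of the members of $A$ that are among the $K$ largest of $A_e$. The set $\mathcal V$ contains a progression with step $y_e/N$ from $\rho(J)$ to $\rho(J)+(n+1)y_e$. This range includes $[\rho(A),\rho(A)+y_e]$. Each rounding thus adds at most $y_e/N$, and the claim follows by induction.

At the leaf containing $e$, the value is therefore at most $\rho(A_e)+y_e$. By (2), no leaf fails, and the local demands of $S$ fit in the capacities passed to LINE-UFP.

*The profiles are $p$-restricted.* Fix a node $X$, and call $X$ and its complement the two *sides*. Let $R_X\subseteq V$ contain the non-strand vertices of $\partial X$, together with the terminals and end vertices of each strand in $\partial X$. Then $|R_X|\le(\omega+1)(\tau+2)$. Every vertex of $T$ incident with tree edges from both sides belongs to $R_X$.

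Cut the minimal subtree containing $R_X$ at the vertices of $R_X$ and at its own branch vertices. This gives at most $2|R_X|\le p$ paths, which we call *pieces*. Each piece lies on one side.

Take a global demand of $S$ on one side, and a maximal subpath of its path whose edges lie on the other side. Let $x$ be an end of this subpath. If the demand's path continues past $x$, then $x$ meets tree edges from both sides, so $x\in R_X$. Otherwise $x$ is an endpoint of the demand, and its image in $Z$ meets items from both sides. Since $x$ is a terminal or a non-strand vertex, again $x\in R_X$. Hence the subpath is a union of pieces.

It follows that all edges of a piece are used by the same global demands of $S$ from the opposite side, and that an edge in no piece is used by none. On either side, the construction of $\pi_X(e)$ depends on $e$ only through this set of opposite-side demands, and gives zero if the set is empty. So $\pi_X$ is $p$-restricted.

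The algorithm therefore considers these profiles. With them it selects all global demands of $S$ and obtains at least a $1-\delta$ fraction of the profit of the local demands of $S$. Its profit is at least $(1-\delta)w(S)\ge(1-\varepsilon)w(\mathcal O)$. □

Theorems 7 and 9 prove Theorems 1 and 2.

## 4 Hardness for Minor-Free Zone Graphs

We reduce from binary constraint systems, in which each constraint lists the allowed pairs of symbols for two occurrences of variables.

**Lemma 10.** *Let $\Psi$ have $m$ constraints over the alphabet $\{1,\dots,A\}$, with at most $d$ occurrences of each variable. In time $\mathrm{poly}(m,A)$ one can construct a unit-profit instance of UFP on a tree with the following properties.*

1. *Its zone graph is $K_4$-minor-free, $n=O(mA^2)$, and all its numbers are $O(A^4\,64^m)$.*
2. *If $\Psi$ is satisfiable, some feasible set has size $9m$.*
3. *Every feasible set has size $9m-\Delta$ for some $\Delta\ge0$, and yields an assignment violating at most $4d\Delta$ constraints.*

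*Proof.* Put $B=A^2$. The tree consists of paths joined at a hub: one *branch* for each constraint, and one *spine*. Demands come in groups, whose members we call *options*. Number the allowed pairs of each constraint by integers $\theta\in\{1,\dots,B\}$.

*Links and wires.* Arrange the occurrences of each variable cyclically. An occurrence $o$ and its successor $o'$ form a *link*. Number the links $1,\dots,2m$, and give link $j$ the scale $\sigma_j=2B\cdot8^j$.

A link of scale $\sigma$ has two groups, called *wires*. Wire $u$ has base $3\sigma$ and belongs to the constraint containing $o$. Wire $v$ has base $2\sigma$ and belongs to the constraint containing $o'$. Thus every constraint has four wires.

A wire has one option for each allowed pair $\theta$ of its constraint, with requirement equal to its base plus $\theta$. The *value* of an option of $u$ is the symbol that its pair gives to $o$. The value of an option of $v$ is $B+1$ minus the symbol that its pair gives to $o'$.

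*Branches.* Let the wires of a constraint have bases $b_1,\dots,b_4$, and put $C_j=5B+b_1+\dots+b_j$. From its leaf to the hub, the branch has one edge of capacity $6B$ and then five blocks of $B$ edges.

In block $j\le4$, the edges are numbered $1,\dots,B$, and edge $q$ has capacity $C_j+(j+1)q$. In block 5, they are numbered $B,\dots,1$, and edge $q$ has capacity $C_4+5q$.

Option $\theta$ of the $j$th wire begins with edge $\theta$ of block $j$ and runs through the hub onto the spine. The branch also has a group of $B$ *selectors*. Selector $\theta$ has requirement $5B+\theta$ and runs from the leaf through edge $\theta$ of block 5.

*The spine.* Starting from the hub, the spine has a gadget for each of the links $2m,\dots,1$, in this order. For a link of scale $\sigma$, put $D=2(B+1)\sigma$. Its gadget has the following parts.

| Part | Number of edges | Capacity of edge $q$ |
|---|---|---|
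| Gate | $1$ | $6\sigma-1$ |
| I | $B$ | $D+3\sigma-1$ |
| II | $B$ | $2D+(2q+1)\sigma$ |
| III | $B$ | $2D+(2(B+1-q)+1)\sigma$ |
| Exit | $1$ | $2D-1$ |

An option of $u$ with value $x$ stops just before edge $x$ of part I. An option of $v$ with value $x'$ stops just before edge $x'$ of part II.

The link also has two groups of *readers*, indexed by $a,b\in\{1,\dots,B\}$. Reader $r_a$ has requirement $D$ and runs from edge $a$ of part I through edge $a$ of part III. Reader $r'_b$ has requirement $D+2b\sigma$ and runs from edge $b$ of part II through the exit.

The size bounds are immediate. Every wire joins the strand of a branch to the strand of the spine, and the other demands stay within one branch or within the spine. So the zone graph minus the hub is a forest, up to loops and parallel edges. This proves property 1.

*Completeness.* Given a satisfying assignment, choose in each branch the selector and the four wire options indexed by the assigned pair $\theta$. On edge $q\ge\theta$ of block $j\le4$, the load is $C_j+(j+1)\theta$. On edge $q<\theta$, the $j$th wire is absent and the load is at most $C_j$. Block 5 is checked in the same way, with the selector absent for $q<\theta$. The leaf edge carries at most $6B$.

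In each link, the chosen values satisfy $x+x'=B+1$. Choose $r_x$ and $r'_{x'}$. Apart from these readers and the bases of $u$ and $v$, the load on the gadget of link $j$ is at most
$$2B+\sum_{j'<j}(5\sigma_{j'}+2B)\le\sigma_j/8+6\sigma_j/7<\sigma_j.$$
The option of $u$ stops before $r_x$ starts, and the option of $v$ stops before $r'_{x'}$ starts. In part III, the readers overlap only on edges $q\le x$, where $x'\le B+1-q$. So every capacity in the table is respected. We have chosen $m+4\cdot2m=9m$ demands.

*Soundness.* A feasible set has at most one selector per branch, because of the leaf edge. In each link:

- The gate admits at most two options from $u$ and $v$ together, and at most one from $u$.
- The last edge of part I admits at most one reader $r_a$, and does not admit it together with two options of $v$.
- The exit admits at most one reader $r'_b$.

A link therefore contributes at most four demands. If it contributes four, it has exactly one option from each group, and we call it *full*. In a set of size $9m-\Delta$, the non-full links and missing selectors number at most $\Delta$ in total.

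Consider a full link with values $x,x'$ and readers $r_a,r'_b$. Edge $a$ of part I forces $x\le a$. Edge $b$ of part II forces $x'\le b$. Edge $a$ of part III forces $a+b\le B+1$. Hence the symbol at $o$ is at most the symbol at $o'$.

Call a constraint *sound* if it has a selector and the links of its four wires are full. At most $2\Delta$ constraints are unsound. In a sound constraint, let the selector have index $\theta_0$ and the wire options have indices $\theta_1,\dots,\theta_4$. Edge $\theta_j$ of block $j$ gives
$$\theta_0+\dots+\theta_{j-1}\le j\,\theta_j,$$
so $\theta_j\ge\theta_0$ by induction. Edge $\theta_0$ of block 5 gives $\theta_0+\dots+\theta_4\le5\theta_0$. All five indices are therefore equal, and they name one allowed pair.

If all occurrences of a variable lie in sound constraints, the inequalities around its cycle force a common symbol. Assign it that symbol. At most $4\Delta$ variables remain, and every constraint avoiding them is satisfied. This proves property 3. □

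*Proof of Theorem 3.* We use three known results.

- A 3SAT formula of size $n_0$ reduces in polynomial time to a binary constraint system with $M=n_0\,\mathrm{polylog}(n_0)$ constraints over a constant alphabet. Satisfiability is preserved. If the formula is unsatisfiable, every assignment violates a constant fraction $\eta>0$ of the constraints [Din07].
- Expander replacement bounds the number of occurrences of each variable by an absolute constant. It keeps the alphabet and satisfiability, and changes the number of constraints and the gap by absolute constant factors [PY91; Din07, Section 4].
- ETH rules out time $2^{o(n_0)}$ for 3SAT [IPZ01].

We can also increase $n$ without changing the optimum, by duplicating a selector.

For part 2, apply the first two results and Lemma 10. This gives a constant gap with $\lg L=O(m)$. Polynomial padding then ensures $\lg L\le n^\gamma$.

For part 1, start from the system with $M$ constraints and put $r=\lceil M^{1/3}\rceil$. Divide its variables into $r$ blocks of size $O(r^2)$. Regard each block as one variable over an alphabet of size $2^{O(r^2)}$. For each pair of blocks, possibly equal, divide the constraints between them into as few bundles of size at most $r$ as possible. Regard each bundle as one constraint.

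There are at most $r^2+M/r\le2r^2$ bundles. In the unsatisfiable case, every assignment violates at least $\eta M/r=\Omega(r^2)$ of them. Expander replacement and Lemma 10 now give a UFP instance with a constant gap, whose size and numbers are $2^{O(r^2)}$. Pad it so that $n=2^{\Theta(r^2)}$ exceeds all its numbers.

For a small enough constant $\varepsilon_0$, an algorithm as in part 1 would decide the formula in time $2^{O(r^{2+2c})}$, where we may assume $c\ge0$. Since $2+2c<3$, this is $2^{o(n_0)}$. □

We finish by showing that the width in Theorem 4 must depend on $n$.

**Proposition 11.** *For infinitely many $n$ there is a planar multigraph with a spanning tree, at most $n$ vertices and $n$ non-tree edges, such that deleting any set of at most $n/2$ non-tree edges leaves treewidth $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Let $G^*$ be the $2^d\times2^d$ grid. Let $P$ be its Hilbert curve, a Hamiltonian path that visits the vertices of every dyadic square consecutively. Let $G$ be the planar dual of $G^*$. The edges of $G$ not dual to edges of $P$ form a spanning tree, and $n=4^d-1$.

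Deleting a set $F$ of non-tree edges from $G$ is dual to contracting the corresponding edges of $P$. The treewidths of dual planar graphs differ by at most one [BMT03]. Suppose $G-F$ has treewidth $t$, and let $s$ be the least power of two exceeding $2t+4$.

Divide a dyadic square of side at least $4s$ into $s\times s$ equal cells. We claim that in some cell all edges of $P$ are contracted. Otherwise, each contracted subpath meets at most two cells, and these share a side. Each vertex of the contracted graph then meets at most one odd row and one odd column of cells.

The unions of an odd row and an odd column have connected, pairwise intersecting images, and at least $s/2$ vertices are needed to meet them all. They form a bramble of order at least $s/2$. Thus the contracted graph has treewidth at least $s/2-1>t+1$, a contradiction.

Apply the claim to the whole grid and recursively to the other cells, for $\lfloor(d-2)/\lg s\rfloor$ rounds. If there were at least $s^2$ rounds, disjoint fully contracted cells would cover at least a $1-1/e$ fraction of the vertices. Each such cell has at least 16 vertices, so we would have
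$$|F|\ge\tfrac{15}{16}(1-1/e)\,4^d>n/2.$$
Hence $d=O(s^2\log s)$, which gives the bound on $t$. □

## References

[ACH09] C. Arackaparambil, A. Chakrabarti, and C.-C. Huang. Approximability of the unsplittable flow problem on trees. Dartmouth Computer Science Technical Report TR2009-642, 2009.

[AF17] S. Ahmadian and Z. Friggstad. Further approximations for demand matching: Matroid constraints and minor-closed graphs. In *Proc. ICALP*, 2017.

[AST90] N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 3, 1990.

[AW13] A. Adamaszek and A. Wiese. Approximation schemes for maximum weight independent set of rectangles. In *Proc. FOCS*, 2013.

[Bak94] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

[BCES06] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *Proc. STOC*, 2006.

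[BGK⁺15] J. Batra, N. Garg, A. Kumar, T. Mömke, and A. Wiese. New approximation schemes for unsplittable flow on a path. In *Proc. SODA*, 2015.

[BMT03] V. Bouchitté, F. Mazoit, and I. Todinca. Chordal embeddings of planar graphs. *Discrete Math.*, 273, 2003.

[CEK09] C. Chekuri, A. Ene, and N. Korula. Unsplittable flow in paths and trees and column-restricted packing integer programs. In *Proc. APPROX*, 2009.

[CLPP23] V. Cohen-Addad, H. Le, M. Pilipczuk, and M. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. In *Proc. FOCS*, 2023.

[DDO⁺04] M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour, and D. Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. *J. Combin. Theory Ser. B*, 91, 2004.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

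[Dvo22] Z. Dvořák. On weighted sublinear separators. *J. Graph Theory*, 100, 2022.

[GMW22] F. Grandoni, T. Mömke, and A. Wiese. A PTAS for unsplittable flow on a path. In *Proc. STOC*, 2022.

[GMWZ17] F. Grandoni, T. Mömke, A. Wiese, and H. Zhou. To augment or not to augment: Solving unsplittable flow on a path by creating slack. In *Proc. SODA*, 2017.

[GVY97] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18, 1997.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[PRS94] S. Plotkin, S. Rao, and W. D. Smith. Shallow excluded minors and improved graph decompositions. In *Proc. SODA*, 1994.

[PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43, 1991.

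[SV07] F. B. Shepherd and A. Vetta. The demand-matching problem. *Math. Oper. Res.*, 32, 2007.

[Wie17] A. Wiese. A $(1+\varepsilon)$-approximation for unsplittable flow on a path in fixed-parameter running time. In *Proc. ICALP*, 2017.
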